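# The Many-Worker Limit of Decentralized Data Shuffling with Uncoded Storage: Exact for Small Storage, and for Linear Codes with Large Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized data shuffling, $K$ workers repartition a dataset by broadcasting to one another, each storing $m$ batches' worth of uncoded bits. The umbrella converse for data exchange bounds the worst-case load by about $1/m$ of the dataset, and the known schemes exceed this by a factor of up to $3/2$. We determine how far the bound can be raised when $m$ is fixed and $K\to\infty$. For $1\le m\le2$ the optimal load tends to exactly $(4-m)/3$, so the umbrella bound is loose by $4/3$ at $m=2$. For every integer $m\ge2$ the limit lies between $(1-e^{-(m-1)})/(m-1)$ and $1/(m-1)$. For linear codes it equals $1/(m-1)$ at every integer $m$ above an absolute constant. For $2<m<4$ we give a new scheme whose limiting load beats the known ones. Together these results determine the limit within a factor $9/8$ for all $m$.

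## I. Introduction and Main Results

A dataset of $Kq$ units, each of $B$ bits, is split among $K$ workers into *batches* of $q$ units. The workers share a noiseless broadcast link and have no master. Between iterations of a learning algorithm the units are repartitioned, and the workers must deliver the new batches to each other.

**Definition 1.** A *decentralized shuffling scheme* with uncoded storage $m\in[1,K]$ operates as follows.

- Each worker stores at most $mqB$ bits of the dataset, including its current batch.
- An arbitrary new partition is announced, and each worker broadcasts one function of its storage.
- Each worker recovers its new batch without error, and refills its storage from what it now knows.

The *load* is the worst-case number of bits broadcast in a shuffle, divided by $KqB$. Let $R_K(m)$ be its infimum over $B$ and over all schemes. Let $R_K^{\rm lin}(m)$ be the infimum over schemes with $\mathbb F_2$-linear encoders.

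This model is due to Wan, Tuninetti, Ji, Caire and Piantanida [2]. They proved
$$R_K(m)\ge \frac{K-m}{m(K-1)},\tag{1}$$
with linear interpolation between integers. Krishnan, Natarajan and Lalitha [1] derived (1) from their umbrella converse for data exchange, and asked whether that converse can be tightened in closed form.

As $K\to\infty$, the bound (1) tends to $1/m$. At integer $m$ this is also the limiting optimal load *with* a master [3], [4]. The loads of the schemes in [2] tend to the lower convex envelope of $(1,1)$, $(2,2/3)$ and the points $(r,1/(r-1))$, $r\ge3$. The resulting gap is $3/2$ at $m=3$. We know of no published improvement on either side.

We show that most of this gap is due to the converse. Section II identifies the many-worker limit with the optimal load of a class of data exchange problems that we call chain problems. Section III gives a new code for such a problem. Section IV proves two converses for arbitrary codes, and Section V treats linear codes.

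*Notations:* We write $[n]=\{1,\dots,n\}$ and $x^-=\max\{-x,0\}$. Data bits are independent and uniform. A set of bits also denotes the random vector of their values. For an indexed family of sets, $Z_S=\bigcup_{j\in S}Z_j$ and $Z_{<j}=\bigcup_{i<j}Z_i$.

### A. The Limiting Load

**Theorem 1.** *The limit $\rho(m)=\lim_{K\to\infty}R_K(m)$ exists and does not depend on $q$. For all $K\ge2$ and $m\in[1,K]$,*
$$\rho(m)-\frac{6m}{\sqrt K}\le R_K(m)\le\rho(m).$$
*The same holds for $R_K^{\rm lin}$ and its limit $\rho^{\rm lin}$.*

Define two piecewise linear functions.

- $\varphi$ interpolates $(1,1)$ and the points $\big(r,\frac{1-e^{-(r-1)}}{r-1}\big)$ for integers $r\ge2$.
- $\psi$ interpolates $(1,1)$, $(2,\frac23)$, $(\frac{23}8,\frac12)$ and the points $\big(r,\frac1{r-1}\big)$ for integers $r\ge4$.

**Theorem 2.** *For all $m\ge1$, $\ \rho(m)\ge\max\{(4-m)/3,\ \varphi(m)\}$.*

**Theorem 3.** *For all $m\ge1$, $\ \rho(m)\le\rho^{\rm lin}(m)\le\psi(m)$.*

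**Theorem 4.** *There is an absolute constant $m_0$ such that $\rho^{\rm lin}(m)=\psi(m)$ for all $m\ge m_0$.*

**Corollary 1.** *For $1\le m\le2$ we have $\rho(m)=(4-m)/3$. For all $m\ge1$ we have $\rho(m)\le\psi(m)\le\frac98\rho(m)$. The schemes of [2] are asymptotically optimal for $1\le m\le2$, and strictly suboptimal in the limit for $2<m<4$.*

The table compares the bounds in the limit $K\to\infty$.

| $m$ | Converse [1], [2] | Theorem 2 | Theorem 3 | Schemes [2] |
|---|---|---|---|---|
| 2 | 1/2 | 2/3 | 2/3 | 2/3 |
| 3 | 1/3 | 0.432… | 13/27 | 1/2 |
| 4 | 1/4 | 0.316… | 1/3 | 1/3 |
| 5 | 1/5 | 0.245… | 1/4 | 1/4 |

For integer $m$, removing the master therefore multiplies the limiting load by $\frac{m}{m-1}(1-O(e^{-m}))$. The bound (1) detects only a factor $\frac K{K-1}$.

The idea of the converses is as follows. The umbrella bound counts each node's own transmission, which is useless to that node. The centralized bound counts what is decoded along a chain of workers, each of whom wants the batch of the next. Both can be counted together, except for transmissions that depend only on the batches in the chain. Each of our converses limits how many such transmissions a code can have.

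**Remark 1.** Lemma 1 below combines the inductive step of [6], as used in [1], with the ordering argument of [3], [4]. The proof of (9) adapts the ordered-repair arguments for exact-repair regenerating codes of Mohajer and Tandon [7] and Duursma [8]; see also Tian [9]. The storage rule in Section II, a permanent part plus the current batch, follows [2], [4]. Among the corner points of $\psi$, only $(23/8,1/2)$ is new.

## II. Chain Problems

**Definition 2.** A *chain problem* is a data exchange problem whose nodes form $n$ ordered chains. The $p$th node of chain $j$ is denoted $(j,p)$. Each bit $b$ of the data $\mathcal B$ has the following attributes.

- It is stored in a nonempty set $T(b)$ of chains, at exactly one node $(j,p_j(b))$ of each chain $j\in T(b)$.
- It has a *home* chain $h(b)\in T(b)$, with $p_{h(b)}(b)\ge2$.
- It is demanded only by the node that precedes its holder in the home chain.

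In a *code*, each node broadcasts a function of its bits, and every node recovers its demands. The total length is denoted $L$.

Let $N=|\mathcal B|$, and call $r(b)=|T(b)|$ the *replication* of $b$. Let $\mathcal B_r$ be the set of bits of replication $r$, and let $N_r=|\mathcal B_r|$. The symbols $\mathcal B_{>t}$, $N_{\le t}$, and so on have the obvious meanings. Let $C_\nu$ be the content of node $\nu$, and put
$$A_j=\{b:h(b)=j\},\qquad Y_j=\{b:j\in T(b)\}.$$
*Revealing* a set $Z$ of bits means fixing their values. This turns a code into a code for the chain problem on $\mathcal B\setminus Z$.

We use two known codes, besides the uncoded transmission of a bit with $r(b)=1$.

*The device-to-device (D2D) code [5].* Take $r\ge2$ chains of two nodes, and bits $x_{ij}$ for $i\ne j$. The bit $x_{ij}$ has home $i$, and is also stored at the first node of every other chain. Node $(j,1)$ sends $\sum_{i\ne j}x_{ij}$. The replication is $r$ and $L/N=1/(r-1)$.

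*The three-bit code,* which underlies Scheme C of [2]. Take two chains of two nodes. The bits $x,x'$ have home 1, and are also stored at $(2,1)$ and $(2,2)$ respectively. The bit $y$ has home 2, and is also stored at $(1,1)$. Node $(1,2)$ sends $x+x'$, and node $(2,2)$ sends $x'+y$. The replication is 2 and $L/N=2/3$.

*Proof of Theorem 1.* Define $\rho(m)$ as the infimum of $L/N$ over all codes for chain problems with average replication at most $m$. Define $\rho^{\rm lin}(m)$ in the same way with linear codes. We prove the two inequalities. Both constructions preserve linearity.

**From chains to shuffling:** Fix a code for a chain problem with average replication at most $m$, and let $B=NK^{n-1}$. Label the bits of each unit by pairs $(b,w)$, where $b\in\mathcal B$ and $w=(w_j)_{j\ne h(b)}\in[K]^{n-1}$. A bit labelled $(b,w)$ is stored at its current owner, and permanently at the workers $w_j$ with $j\in T(b)\setminus\{h(b)\}$. Each worker stores at most $mqB$ bits, and can keep to this rule after every shuffle.

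A shuffle is a $q$-regular bipartite multigraph, so it splits into $q$ permutations. Consider one of them, in which each worker $u$ receives a unit from $\pi(u)$. For each $(u_1,\dots,u_n)\in[K]^n$, run the code with worker $\pi^{p-1}(u_j)$ playing node $(j,p)$. A worker may play several nodes.

The role of $b$ is played by a bit of the unit moving from its home holder to its demander. This is the bit whose label $w_j$ is the worker playing $(j,p_j(b))$ if $j\in T(b)$, and is $u_j$ otherwise. As $\pi$ is a bijection, every bit is used exactly once. The load is $L/N$, which proves $R_K(m)\le\rho(m)$.

**From shuffling to chains:** Fix a shuffling scheme and its current storage. Order the workers at random, and consider the shuffle in which each worker receives the batch of its cyclic successor. Cut the order into at most $\lceil\sqrt K\rceil$ chains of at most $\lceil\sqrt K\rceil$ consecutive workers.

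Reveal each bit that has two holders in one chain, or whose owner is first in its chain. What remains is a code for a chain problem. A bit with $r$ holders is revealed with probability at most
$$\Big(\binom r2+1\Big)\frac2{\sqrt K}\le\frac{3r^2}{\sqrt K}.$$
So for some order, the sum of $2/r$ over the revealed bits is at most $(6m/\sqrt K)KqB$.

Take $K!$ disjoint copies of this problem. Replace the revealed bits by equally many bits of the same replications, served by the D2D code, or sent uncoded if $r=1$. Each such bit costs at most $2/r$. The average replication is then at most $m$, which proves $\rho(m)\le R_K(m)+6m/\sqrt K$. ∎

## III. A Code with Unequal Replication

*Proof of Theorem 3.* Disjoint unions of codes achieve convex combinations of their parameters. It therefore remains only to achieve the point $(23/8,1/2)$.

Take three chains $(a,a^+)$, $(b,b^+)$, $(c,c^+)$ and the following eight bits.

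| Bit | $x_{00}$ | $x_{01}$ | $x_{10}$ | $x_{11}$ | $y_0$ | $y_1$ | $z_0$ | $z_1$ |
|---|---|---|---|---|---|---|---|---|
| Demanded by | $a$ | $a$ | $a$ | $a$ | $b$ | $b$ | $c$ | $c$ |
| Home holder | $a^+$ | $a^+$ | $a^+$ | $a^+$ | $b^+$ | $b^+$ | $c^+$ | $c^+$ |
| Other holders | $b,c$ | $b,c^+$ | $b^+,c$ | $b^+,c^+$ | $a,c$ | $a$ | $a,b$ | $a,b^+$ |

The total replication is 23. The four transmissions are
$$\begin{aligned}
a^+:&\quad t_1=x_{00}+x_{01}+x_{10}+x_{11},\\
b^+:&\quad t_2=x_{10}+x_{11}+y_0+y_1,\qquad t_3=x_{11}+y_1+z_1,\\
c^+:&\quad t_4=x_{01}+x_{11}+z_0+z_1.
\end{aligned}$$

- Node $a$ obtains $x_{11},x_{10},x_{01},x_{00}$ from $t_3,t_2,t_4,t_1$, in that order.
- Node $b$ uses $t_3+t_4=x_{01}+y_1+z_0$ and $t_1+t_2=x_{00}+x_{01}+y_0+y_1$.
- Node $c$ uses $t_2+t_3=x_{10}+y_0+z_1$ and $t_1+t_4=x_{00}+x_{10}+z_0+z_1$. ∎

## IV. Converses for Arbitrary Codes

Fix a code for a chain problem. Let $X$ denote all the transmissions and $X_j$ those of chain $j$, so that $L\ge H(X)$.

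We use a standard form of Shearer's inequality. If $f$ is a supermodular set function with $f(\emptyset)=0$, then
$$\sum_jf(Z_j)\le\sum_{s\ge1}f(\{b: b\text{ lies in at least $s$ of the }Z_j\}).\tag{2}$$
To prove it, repeatedly replace two incomparable sets by their union and intersection. The function $I(X;Z)=|Z|-H(Z|X)$ is supermodular in $Z$.

**Lemma 1.** *For every chain $j$ and every $Z\subset\mathcal B$,*
$$I(X;Y_j\mid Z)\ge|A_j\setminus Z|+H(X_j\mid A_j,Z).$$

*Proof.* After revealing $Z$, we may assume $Z=\emptyset$. Let $C_p$ be the content of $(j,p)$, let $X_{j,p}$ be its transmission, and put $A_{j,p}=A_j\cap C_p$. The sets $C_p$ partition $Y_j$, and $A_{j,1}=\emptyset$.

Expand $I(X;Y_j)$ in the order $C_1,\ A_{j,2},\ C_2\setminus A_{j,2},\ A_{j,3},\dots$ Decodability at $(j,p-1)$ gives $I(X;A_{j,p}\mid C_{<p})=|A_{j,p}|$. Since $X_{j,p}$ is a function of $C_p$ and the bits are independent,
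$$I(X;C_p\setminus A_{j,p}\mid C_{<p},A_{j,p})\ge H(X_{j,p}\mid C_{<p},A_{j,p})=H(X_{j,p}\mid A_j).$$
Summing over $p$ proves the lemma. ∎

The proof used only that chain $j$ can decode, and that each $X_{j,p}$ is a function both of $X$ and of $C_p$.

### A. A Bound for All Storage Sizes

**Proposition 1.** *Every code satisfies* $\displaystyle L\ge\sum_{b\in\mathcal B}\int_0^1e^{-(r(b)-1)x}\,dx=\sum_{b\in\mathcal B}\varphi(r(b))$.

*Proof.* Let $S$ contain each chain independently with probability $\sigma$, and put
$$g_t(\sigma)=\mathbb E\,H(X\mid A_S,\mathcal B_{>t}).$$
This is a polynomial in $\sigma$, with $g_t(1)=0$ and $g_0=0$. Fix $t\ge1$, and suppress the conditioning on $\mathcal B_{>t}$. Then
$$-g_t'=\sum_j\mathbb E\,I(X;A_j\mid A_{S\setminus j}).$$
Moreover $g_t$ is concave, because $H(X|A_S)$ is submodular in $S$.

**Applying Lemma 1:** Taking $Z=A_{S\setminus j}$ gives
$$|A_j|+H(X_j\mid A_{S\cup j})\le I(X;Y_j\mid A_S)+\mathbf 1_{j\in S}\,I(X;A_j\mid A_{S\setminus j}).$$
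By (2),
$$\sum_jI(X;Y_j\mid A_S)\le\sum_{s=0}^{t-1}I(X;\mathcal B_{>s}\mid A_S).$$
Summing over $j$ and taking expectations, we obtain
$$\sum_j\mathbb E\,H(X_j\mid A_{S\cup j})\le tg_t-\sum_{s<t}g_s-\sigma g_t'-N_{\le t}.\tag{3}$$

**Using decentralized encoding:** The chain rule gives
$$H(X\mid A_S)\le\sum_{j\notin S}H(X_j\mid X_1,\dots,X_{j-1})+\sum_{j\in S}H(X_j\mid A_S).$$
Taking expectations and using (3),
$$g_t\le(1-\sigma)g_t(0)+\sigma\Big(tg_t-\sum_{s<t}g_s-\sigma g_t'-N_{\le t}\Big).\tag{4}$$

**Solving the differential inequality:** By concavity, $g_t(0)\le g_t-\sigma g_t'$. Substituting this in (4) and dividing by $\sigma$ yields
$$(t-1)g_t-g_t'\ge N_{\le t}+\sum_{s<t}g_s.\tag{5}$$
The functions
$$g_t^*(\sigma)=\sum_{r\le t}N_r\int_0^{1-\sigma}e^{-(r-1)x}dx$$
satisfy (5) with equality, and vanish at $\sigma=1$.

Suppose that $g_s\ge g_s^*$ for all $s<t$. Then $e^{-(t-1)\sigma}(g_t-g_t^*)$ is nonincreasing and vanishes at $\sigma=1$, so $g_t\ge g_t^*$. By induction this holds for every $t$. Take $t=n$ and $\sigma=0$. ∎

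**Remark 2.** If every bit has the same replication $t\ge2$, more is true. Multiply (4) by $\sigma^{-t-2}e^{-1/\sigma}$ and integrate over $(0,1)$. The terms in $g_t$ and $g_t'$ form the derivative of $g_t\sigma^{-t}e^{-1/\sigma}$, and so integrate to zero. This leaves
$$\frac LN\ge\frac1{t-1+1/\lfloor e\,(t-1)!\rfloor},$$
which equals $2/3$, $5/11$ and $16/49$ for $t=2,3,4$.

### B. The Exact Bound for Small Storage

**Proposition 2.** *Every code satisfies* $3L\ge\sum_{b\in\mathcal B}(4-r(b))$.

*Proof.* Write $\bar H(\cdot)=H(\cdot\mid X)$, and put
$$\eta=\bar H(\mathcal B)=N-H(X),\qquad\alpha=\sum_j\bar H(A_j),\qquad\beta=\sum_j\bar H(Y_j).$$
By Lemma 1,
$$H(X_j)\le H(X_j|A_j)+I(X;A_j)\le|Y_j|-\bar H(Y_j)-\bar H(A_j).$$
Summing over $j$ gives
$$H(X)+\alpha+\beta\le\sum_br(b).$$
It therefore suffices to prove $\alpha+\beta\ge4\eta$.

Given $X$, the set $Y_j\setminus A_j$ determines $A_j$, by decoding along chain $j$. Hence
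$$\bar H(Y_j)-\bar H(Y_j|A_{<j})\ge\bar H(Y_j\cap A_{<j})\ge\bar H(A_j|A_{>j}).$$
Summing over $j$,
$$\beta\ge\eta+\sum_j\bar H(Y_j\mid A_{<j}).\tag{6}$$

Since $A_{<j}\subset Y_{<j}$, we have
$$\bar H(Y_j|A_{<j})\ge\bar H(A_j|A_{<j})+\bar H(Y_j|A_j,Y_{<j}).$$
The last term equals $\bar H(Y_j|Y_{<j})-\bar H(A_j|Y_{<j})$. Hence
$$\sum_j\bar H(Y_j\mid A_{<j})\ge2\eta-\sum_j\bar H(A_j\mid Y_{<j}).\tag{7}$$

Finally, given $X$, the sets $A_i\cap Y_{<i}$ together determine $A_1,A_2,\dots$ in turn. Indeed, a bit of $Y_j$ with home $i>j$ lies in $A_i\cap Y_{<i}$, and a bit with home $i<j$ has already been determined. Therefore
$$\alpha-\sum_j\bar H(A_j\mid Y_{<j})\ge\sum_j\bar H(A_j\cap Y_{<j})\ge\eta.\tag{8}$$
Adding (6), (7) and (8) gives
$$\alpha+\beta\ge4\eta.\tag{9}$$
This completes the proof. ∎

*Proof of Theorem 2 and Corollary 1.* The function $\varphi$ is convex and decreasing. Theorem 2 thus follows from Propositions 1 and 2 and Jensen's inequality.

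On $[1,2]$ we have $\psi(m)=(4-m)/3$. For $m\ge2$, the ratio $\psi/\varphi$ is largest at a breakpoint. It is below $1.06$, $1.10$ and $1.12$ at $m=2$, $23/8$ and $3$ respectively. It is at most $1/(1-e^{-3})<1.06$ at integers $m\ge4$.

On $(2,4)$ the limiting load of [2] is $1-m/6$, which exceeds $\psi(m)$. ∎

## V. Linear Codes

The line $r\mapsto(2k-r)/(k(k-1))$ passes through $(k,\frac1{k-1})$ and $(k+1,\frac1k)$. So Theorem 4 follows from Theorem 3 and the next result.

**Proposition 3.** *For every sufficiently large integer $k$, every linear code for a chain problem satisfies*
$$k(k-1)L\ge\sum_b\max\{2k-r(b),0\}.$$

The proof is in Appendix A. A code that violates the bound must have transmissions that depend only on the home bits of one chain. Lemma 1 shows that these force many more transmissions supported on the home bits of relatively few chains. Lemma 2 below shows that a nearly optimal linear code cannot have that many.

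### A. Systems and Their Parameters

We identify a set $Z$ of bits with its coordinate subspace of $\mathbb F_2^{\mathcal B}$. We write $V/Z$ for the image of a subspace $V$ when the coordinates in $Z$ are deleted.

A *system* is a subspace $V$ such that $e_b\in V+C_\nu$ whenever node $\nu$ demands $b$. If $V$ is a system, then so is $V/Z$. Put
$$J(Z)=\dim(V\cap Z),\qquad V_\nu=V\cap C_\nu,\qquad V_j=\bigoplus_pV_{(j,p)},$$
and define
$$\begin{gathered}
w_j=\dim V_j,\qquad a_j=J(A_j),\qquad\epsilon_j=|A_j|+w_j-J(Y_j),\qquad a=\sum_ja_j,\\
d=\dim V-\dim\sum_jV_j,\qquad\omega=\sum_jw_j-\dim\sum_jV_j,\qquad\ell_r=J(\mathcal B_{\ge r})-J(\mathcal B_{>r}),\\
\Lambda=\sum_rr\ell_r-\sum_jJ(Y_j),\qquad G=\sum_r\big(N_r-(r-1)\ell_r\big),\qquad D=a-G.
\end{gathered}$$
The coefficient vectors of a linear code span a system with $d=0$ and $\dim V\le L$. Passing to $V/Z$ does not increase $d$. The number $G$ measures the gain over the D2D code.

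If $X$ consists of the values of the linear forms in $V$, then $J(Z)=I(X;Z)$. So $\Lambda\ge0$ by (2). For $Z$ disjoint from $A_j$, Lemma 1 conditioned on $Z\cap Y_j$ gives
$$\dim\big(V_j\cap(A_j\cup Z)\big)\ge\epsilon_j+J(Z\cap Y_j).\tag{10}$$
In particular $a_j\ge\epsilon_j$. Summing the definition of $\epsilon_j$ gives the identity
$$\Lambda+\omega+\sum_j(a_j-\epsilon_j)=D+d,\tag{11}$$
in which every term on the left is nonnegative.

### B. An Inequality for Two Chains

**Lemma 2.** *Suppose that $Y_1=Y_2=\mathcal B$, and let $R=\mathcal B\setminus(A_1\cup A_2)$. Then every system satisfies*
$$J(A_1\cup A_2)\ge J(R)+2\epsilon_1+2\epsilon_2-\dim(V_1\cap V_2).$$

*Proof.* For $i=1,2$, grade the coordinates by their position $p_i(b)$ in chain $i$. For a subspace $P$, let $\mathrm{in}_iP$ be the span of the highest-degree parts of its vectors. This operation preserves dimension and inclusions, and it fixes $i$-graded subspaces. It also preserves gradedness with respect to the other chain.

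Put $P_1=(V/A_2)\cap R$ and $P_2=(V/A_1)\cap R$. By decoding along chain 1, the space $V/A_2$ projects onto all of $A_1$. Thus
$$\dim P_1=\dim V-a_2-|A_1|=w_1-\epsilon_1-a_2,$$
and symmetrically for $P_2$.

**Locating the transmissions:** Let $v\in V_{(1,p)}$. Its $A_1$-part lies in $V+C_{(1,p-1)}$. It can therefore be cancelled within $V$, at the cost of adding terms of degree $p-1$. Repeating this, we reach a vector of $V$ with no $A_1$-part and with degree at most $p$, which agrees with $v$ on $C_{(1,p)}\setminus A_1$. Hence $V_1/(A_1\cup A_2)\subset\mathrm{in}_1P_1$. Likewise $V_2/(A_1\cup A_2)\subset\mathrm{in}_2P_2$.

**Finding a common subspace:** Let $\Gamma_i\subset V$ be spanned by $V_i$ and, for each $b\in A_i$, one vector $e_b+c_b\in V$ with $c_b$ known to the demander of $b$. Then $\Gamma_i/A_i$ is $i$-graded.

Lemma 1 applied to $\Gamma_i$ gives $\dim\Gamma_i\ge|A_i|+w_i-a_i$. So $\Gamma_i$ has codimension at most $a_i-\epsilon_i$ in $V$, and $E=\Gamma_1\cap\Gamma_2\cap R$ satisfies
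$$\dim E\ge J(R)-(a_1-\epsilon_1)-(a_2-\epsilon_2).$$

The space $E$ lies in the 2-graded subspace $(\Gamma_2/A_2)\cap R$ of $P_1$. So $\mathrm{in}_2E\subset P_1$, and $\mathrm{in}_1\mathrm{in}_2E\subset\mathrm{in}_1P_1$.

The space $E$ also lies in the 1-graded subspace $P_2'=(\Gamma_1/A_1)\cap R$ of $P_2$. As $\mathrm{in}_2P_2'$ is 1-graded, we get $\mathrm{in}_1\mathrm{in}_2E\subset\mathrm{in}_2P_2'\subset\mathrm{in}_2P_2$.

**Counting dimensions:** It follows that
$$\dim\big((V_1+V_2)/(A_1\cup A_2)\big)\le\dim P_1+\dim P_2-\dim E\le w_1+w_2-2\epsilon_1-2\epsilon_2-J(R).$$
Subtracting this from $\dim(V_1+V_2)$ proves the lemma. ∎

## VI. Conclusion

With many workers and uncoded storage, the umbrella bound $1/m$ can be raised to exactly $(4-m)/3$ for $m\le2$. At larger integers it can be raised to within an exponentially small term of $1/(m-1)$, and for linear codes that term eventually vanishes.

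We have not determined $\rho(m)$ exactly for any $m>2$. Lemma 2 intersects subspaces, and we do not know an analogue for nonlinear codes. The constant $m_0$ given by our proof is very large, and we do not know whether $m_0=4$ suffices. The exact load for finite $K$ also remains open in general.

## Appendix A: Proof of Proposition 3

Throughout, $k$ is large, and all implied constants are absolute.

### A. Information Sets and a Random Statistic

An *information set* of a subspace $U$ is a set $I$ of coordinates onto which $U$ projects bijectively. It satisfies $\dim(U\cap Z)\le|I\cap Z|$ and $\dim(U/Z)\ge|I\setminus Z|$ for every $Z$.

For a system $V$, put $V_{\le t}=V/\mathcal B_{>t}$ and $V^{(r)}=V_{\le r}\cap\mathcal B_r$. Choose an information set $I$ of $V$ greedily, in order of increasing replication. Then $I\cap\mathcal B_{\le t}$ is an information set of $V_{\le t}$. Also $I\cap\mathcal B_r$ is an information set of $V^{(r)}$, which has dimension $\ell_r$.

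The function $\lambda(Z)=|I\cap Z|-J(Z)$ is nonnegative and submodular, and hence subadditive. We have
$$\dim(V/Z)=|I\setminus Z|+\lambda(Z),\qquad\sum_j\lambda(Y_j)=\Lambda.$$
By (2), for every set $S$ of chains,
$$\sum_{s\ge1}\lambda\big(\{b:|T(b)\cap S|\ge s\}\big)\le\sum_{j\in S}\lambda(Y_j).\tag{12}$$

Assign each chain independently and uniformly to one of 80 *classes*. Independently, choose a uniform integer $\tau\in[3k/80,\,4k/80]$. Let $M$ be the set of bits stored in at least $\tau$ chains of some class. By (12),
$$\lambda(M)\le\Lambda,\qquad\mathbb E\lambda(M)=O(\Lambda/k).\tag{13}$$
By the Chernoff bound, a bit of replication below $2k$ lies in $M$ with probability $e^{-\Omega(k)}$.

Let $S_i$ be the union of the first $i$ classes. For any subspace $U$, define
$$x_i(U)=\mathbb E\dim\big((U/M)\cap A_{S_i}\big),\qquad1\le i\le5.$$
This is nondecreasing in both $i$ and $U$. We will obtain conflicting upper and lower bounds on $x_5$.

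### B. Systems with a Single Replication

**Lemma 3.** *If all bits have the same replication $r\in\{k,k+1\}$, then every system satisfies $x_5(V)=O(k\Lambda+|G|+d)$.*

*Proof.* Independently give each chain outside $S_5$ one of six colours, with probability $1/k$ each, and otherwise leave it uncoloured. Let $Z$ consist of $M$ and all bits that are not stored in exactly one chain of each colour.

The bits having no chain of a given colour are those having $r$ chains outside that colour. So (12) gives $\lambda(Z)\le8\Lambda$.

In $V'=V/Z$, concatenate the chains of each colour into a single chain. This gives a chain problem in which every bit is stored in each of the chains $1,\dots,6$. Primes will denote its parameters.

**Applying Lemma 2:** Let $J_{12}=J'(A'_1\cup A'_2)$, and define $J_{34}$ and $J_{56}$ similarly. Let $J_0$ be the value of $J'$ on the bits with an uncoloured home, and put $\Sigma=J_{12}+J_{34}+J_{56}$.

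Apply Lemma 2 to the three pairs of colours. For the first pair we have $J'(R)\ge J_{34}+J_{56}+J_0$, and similarly for the others. Adding the three inequalities gives
$$\Sigma\ge2\Sigma+3J_0+2\sum_{c=1}^6\epsilon'_c-\omega'.$$
By (11), $\omega'\le a'-G'+d\le\Sigma+J_0-G'+d$. Hence
$$2J_0\le-2\sum_{c=1}^6\epsilon'_c-G'+d.\tag{14}$$

**Averaging:** The probability $p=\Pr(b\notin Z)$ is the same for all bits. For $j\in T(b)$, symmetry shows that the event "$b\notin Z$ and $j$ has colour $c$" has probability $p/r$.

Thus $\mathbb E|A'_c|=pN/r$. Using an information set of each $V_j$,
$$\mathbb Ew'_c\ge\frac pr\sum_jw_j\ge\frac pr(\dim V-d).$$
Also $\mathbb E\dim V'\le p\dim V+8\Lambda$. Therefore
$$\mathbb E\epsilon'_c\ge\frac pr(G-d)-8\Lambda,\qquad\mathbb EG'\ge pG-8r\Lambda.$$
By (14), $\mathbb EJ_0=O(k\Lambda+|G|+d)$.

Now condition on the classes and on $\tau$. A bit outside $M$ has between $3k/4$ and $k+1$ chains outside $S_5$. So it avoids $Z$ with probability bounded below by a positive constant. Applying this to an information set of $(V/M)\cap A_{S_5}$ gives $x_5(V)=O(\mathbb EJ_0)$. ∎

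### C. Separating the Replications

**Lemma 4.** *Let $V$ be a system with $d=0$ and with all replications at most $r$. Put $\bar V=V_{\le r-1}$. There is a system $\tilde V\supset V^{(r)}$ for the bits $\mathcal B_r$ such that*
$$d(\tilde V)\le D(\bar V),\qquad\Lambda(\tilde V)\le\Lambda(V)+rD(\bar V),\qquad|G(\tilde V)|\le|G(V)|+|G(\bar V)|+rD(\bar V).$$

*Proof.* Let $U_\nu=V_\nu/\mathcal B_r\subset\bar V\cap C_\nu$, and put
$$d_1=\sum_\nu\dim U_\nu-\dim\bar V,\qquad d_2=\sum_\nu\big(\dim(\bar V\cap C_\nu)-\dim U_\nu\big).$$
Both numbers are nonnegative, and $d_1+d_2=\omega(\bar V)\le D(\bar V)$ by (11).

The preimage of $V^{(r)}$ in $\bigoplus_\nu V_\nu$ contains $\bigoplus_\nu(V_\nu\cap\mathcal B_r)$ with codimension $d_1$. So $\sum_\nu(V_\nu\cap\mathcal B_r)$ has codimension at most $d_1$ in $V^{(r)}$.

For each combination $z$ of the bits of $\mathcal B_r$ demanded by $\nu$, choose $u(z)\in V\cap(z+C_\nu)$, linearly in $z$. The image of $u(z)$ in $\bar V$ lies in $C_\nu$. For $z$ in a subspace of codimension at most $\dim(\bar V\cap C_\nu)-\dim U_\nu$, this image lies in $U_\nu$. For such $z$, subtracting an element of $V_\nu$ from $u(z)$ shows that $z\in V^{(r)}+C_\nu$.

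Adjoin a complement of this subspace to $V^{(r)}$, for every $\nu$. The adjoined vectors are known to the successor of $\nu$. We obtain a system $\tilde V$ with $d(\tilde V)\le d_1$ and $\dim\tilde V\le\ell_r+d_2$.

The bound on $G(\tilde V)$ follows from $N_r-(r-1)\ell_r=G(V)-G(\bar V)$. For the bound on $\Lambda(\tilde V)$, sum the inequality
$$J(Y_j)\le J(Y_j\cap\mathcal B_r)+\dim(\bar V\cap Y_j)$$
over $j$. This gives $r\ell_r-\sum_jJ(Y_j\cap\mathcal B_r)\le\Lambda(V)-\Lambda(\bar V)\le\Lambda(V)$. ∎

### D. Completing the Proof

Suppose that a linear code violates Proposition 3. Reveal $\mathcal B_{\ge2k}$, and let $V$ be the resulting system. For $t<2k$, let $G_t,D_t,\Lambda_t$ be the parameters of $V_{\le t}$, and let $x_{i,t}=x_i(V_{\le t})$.

Since $(2k-r)(r-1)=k(k-1)-(r-k)(r-k-1)$, the violation implies
$$\sum_{t<2k}G_t>\sum_r(r-k)(r-k-1)\ell_r\ge0.$$
Put $G^*=\max_tG_t>0$. Then
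$$\sum_tG_t^-\le2kG^*,\qquad\sum_{r\ne k,k+1}\ell_r\le kG^*,\qquad\dim V_{\le k/2}\le\frac{8G^*}k.\tag{15}$$

**Revealing $M$:** Primes now denote the parameters of $V_{\le t}/M$. Information sets of the spaces $V_{\le t}\cap A_j$ give $\mathbb Ea'\ge a(V_{\le t})/2$. Symmetry among the classes gives $x_{1,t}\ge\mathbb Ea'/80$. Hence
$$G_t\le a(V_{\le t})\le2\,\mathbb Ea'\le160\,x_{1,t}.\tag{16}$$

A system $U$ with replications at most $t$ has gain equal to its number of bits, minus $(t-1)\dim U$, plus $\sum_{s<t}\dim U_{\le s}$. Apply this to $U=V_{\le t}/M$, using the information set $I$. With $p_r=\Pr(b\notin M)$ for $b\in\mathcal B_r$, we get
$$\mathbb EG'\ge\sum_{r\le t}p_r(G_r-G_{r-1})-2k\,\mathbb E\lambda(M)\ge G_t-G^*-O(\Lambda_t).$$
Here $\lambda$ is that of $V_{\le t}$. The last step uses (13), (15) and $1-p_r=e^{-\Omega(k)}$. Since $\Lambda_t\le D_t\le a(V_{\le t})+G_t^-$, it follows from (16) that
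$$\mathbb ED'=O(x_{1,t}+G_t^-+G^*).\tag{17}$$

**A recursion:** Let $i\le4$ and $Z=A_{S_i}$. Write $J'_s$ for the function $J$ of $V_{\le s}/M$, and $J'=J'_t$. For each chain $j$,
$$J'(Y_j)\le J'(Z\cap Y_j)+\big(J'(Y_j\cup Z)-J'(Z)\big).$$
Sum over $j$, and apply (2) to the bracketed terms. Since $\sum_jJ'(Y_j)=\sum_{s=0}^{t-1}J'(\mathcal B_{>s})-\Lambda'$, this yields
$$\sum_jJ'(Z\cap Y_j)\ge\sum_{s=0}^{t-1}\big(J'_t(Z)-J'_s(Z)\big)-\Lambda'.$$
A bit outside $M$ is stored in at most $k/5$ chains of $S_i$. So by (2), the terms with $j\in S_i$ contribute at most $\frac k5J'(Z)$ to the left side.

For each class $Q$ outside $S_i$, (10) and (11) give
$$J'(Z\cup A_Q)\ge\sum_{j\in Q}J'(Z\cap Y_j)-D'.$$
Sum over these classes and take expectations. By symmetry among the classes,
$$80\,x_{i+1,t}\ge\sum_{s=0}^{t-1}(x_{i,t}-x_{i,s})-\frac k5x_{i,t}-81\,\mathbb ED'.\tag{18}$$

**The lower bound:** Define
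$$y_i=\max_t\big(x_{i,t}-G_t^-/\sqrt k\big).$$
By (16), $y_i\ge y_1\ge G^*/160>0$. Fix $i\le4$ and a maximizing $t$, and write $x=x_{i,t}\ge y_i$. Then $G_t^-\le\sqrt k\,x$ and $G^*\le160x$. So (17) gives $\mathbb ED'=O(\sqrt k\,x)$.

For $s\le k/2$, (15) gives $x_{i,s}=O(x/k)$. In particular $t>k/2$. For every $s$ we have $x_{i,s}\le x+G_s^-/\sqrt k$. By (15), the sum in (18) is therefore at least $\big(\frac k2-O(\sqrt k)\big)x$. Consequently
$$y_{i+1}\ge x_{i+1,t}-x\ge\frac k{400}\,y_i,$$
and so
$$y_5\ge(k/400)^4\,y_1.\tag{19}$$

**The upper bound:** For every $t$, (15) gives $|G_t|=O(ky_1)$ and $x_{1,t}\le y_1+G_t^-/\sqrt k=O(\sqrt k\,y_1)$. By (16), we then have $\Lambda_t\le D_t=O(ky_1)$.

For every set $Z$,
$$\dim(V_{\le t}/Z)\ge\sum_{r\le t}\dim(V^{(r)}/Z),$$
because $V^{(r)}/Z\subset(V/Z)^{(r)}$. In the other direction, the information set $I$ and (13) give
$$\dim(V_{\le t}/M)\le\sum_{r\le t}\dim(V^{(r)}/M)+\Lambda_t.$$
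Subtract the first inequality, with $Z=M\cup A_{S_5}$, from the second, and take expectations:
$$x_{5,t}\le\Lambda_t+\sum_{r\le t}x_5(V^{(r)}).$$

By (15), the terms with $r\ne k,k+1$ total $O(ky_1)$. For $r=k$ and $r=k+1$, apply Lemma 4 to $V_{\le r}$. It gives a system $\tilde V\supset V^{(r)}$ whose parameters $\Lambda$, $|G|$ and $d$ are all $O(k^2y_1)$. Lemma 3 then gives $x_5(V^{(r)})\le x_5(\tilde V)=O(k^3y_1)$.

Thus $y_5=O(k^3y_1)$, which contradicts (19) for large $k$. This proves Proposition 3, and with it Theorem 4. ∎
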